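# The price of staleness of piecewise-constant congestion taxes in repeated routing games with polynomial latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the taxing policy of Farokhi and Johansson, marginal-cost tolls are computed from the flows on the last day of a window and then frozen for the next $D$ days. We determine how inefficient this policy can be when $D$ is arbitrary. Demands are fixed, and latencies are polynomials of degree at most $d$ with nonnegative coefficients. Drivers follow the multiplicative update rule or the discretized replicator dynamics with a constant normalized step size $\epsilon\le 1/2$. We prove that the long-run average social cost is at most $\Lambda_d$ times the optimum, plus an $O(\epsilon)$ term independent of $D$, where
$$\Lambda_1=2,\qquad \Lambda_d=d^d(d+1)^{d-1}\quad(d\ge2).$$
These factors are best possible. They are approached on networks with several sources and one destination, for all sufficiently small step sizes and correspondingly long windows, from open sets of initial flows. For degree four the factor is $32{,}000$, while the price of anarchy without tolls is about $2.15$. If tolls are computed from the mean flow of the window instead, the upper bound holds with the factor $(d+1)^d$.

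**Keywords:** Routing games; Congestion pricing; Day-to-day dynamics; Price of anarchy

## 1. Introduction

### 1.1. Motivation

Pigou (1932) proposed charging each driver for the delay she imposes on others. That delay depends on the current traffic, but a driver needs to know the charge before she sets out. A toll that is based on measurements and announced in advance is therefore out of date when it is paid.

Farokhi and Johansson (2015) studied a simple policy of this kind. Every $D$ days, the planner measures the flows and posts the corresponding marginal-cost tolls for the next $D$ days. For drivers who learn with a constant step size $\epsilon$, their guarantee is convergence to an $O(\epsilon)$ neighbourhood of the optimal flows. The constant in this guarantee depends on $D$.

The planner, however, does not choose the drivers' step size and may not know it. A window that looks short on the calendar can be long compared with the time drivers take to adjust. This leads to our question: *what does the policy guarantee for all window lengths at once?* We call the worst-case ratio to the optimum the *price of staleness*.

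### 1.2. Previous studies

Without tolls, the price of anarchy is $4/3$ for affine latencies (Roughgarden and Tardos, 2002) and $\Theta(d/\log d)$ for degree $d$ (Roughgarden, 2003). These bounds extend to the time averages of no-regret drivers (Blum et al., 2010).

Work on adaptive tolls has mainly sought conditions for convergence. Sandholm (2002) considered tolls that follow the current flow. Yang et al. (2004) introduced a trial-and-error procedure, which Ye et al. (2015) extended to day-to-day dynamics with suitably chosen updates and inter-trial periods. Maheshwari et al. (2024) update tolls on a slower timescale than route choices. Efficiency under incorrect tolls has been studied at static equilibria, for a fixed error factor (Sharon et al., 2019) and for tolls computed from an outdated demand (Paul et al., 2026).

Old information is a known cause of herding and oscillation (Mitzenmacher, 2000; Fischer and Vöcking, 2009). The closest quantitative results concern untaxed games with *large* effective step sizes. There, oscillations can multiply the average cost by $2$ for linear latencies (Chotibut et al., 2020) and by $2^d$ for degree $d$ (Piliouras et al., 2026). The losses found here persist as the step size, and with it the drivers' average regret, tends to zero. We know of no earlier bound for lagged marginal-cost tolls that is uniform over networks and window lengths.

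Several of our tools have precedents. Lemma 1 uses smoothness relative to the entropy (Bauschke et al., 2017). Inequality (B.1) is related to the nonnegativity of regret for exponential weights (Gofer and Mansour, 2016). Combining constraints into one inequality per edge follows the primal–dual approach to the price of anarchy (Nadav and Roughgarden, 2010). The long-window limit uses the connection between replicator dynamics and best responses to cumulative costs (Hofbauer et al., 2009). Finally, traffic entering nested paths in sequence, as in Section 4.2, is familiar from priority-based routing, where the price of anarchy is $(d+1)^{d+1}$ (Farzad et al., 2008).

### 1.3. Contributions

For fixed demands and polynomial latencies with nonnegative coefficients, we determine the price of staleness in every degree, for both dynamics of Farokhi and Johansson (2015). Theorem 1 gives the upper bound and Theorem 2 the matching lower bound. Proposition 1 shows that, for $d\ge2$, part of the loss comes from measuring the flow on a single day. The table lists the worst-case ratios in the limit of small step size.

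| Degree $d$ | No tolls (known) | Last-day tolls (exact) | Window-mean tolls (upper bound) |
|---|---|---|---|
| 1 | 4/3 | 2 | 2 |
| 2 | 1.63 | 12 | 9 |
| 3 | 1.90 | 432 | 64 |
| 4 | 2.15 | 32,000 | 625 |

Degree four is that of the Bureau of Public Roads latency function. Our networks that approach $32{,}000$ are very large, but four identical parallel roads already give ratios approaching $256$.

### 1.4. Organization

Section 2 introduces the game. Section 3 proves the upper bounds and gives a criterion for persistent cycles. Section 4 constructs the worst cases, and Section 5 concludes. Three lemmas are proved in the appendices.

## 2. Routing game

Consider a finite directed graph with edge set $\mathcal E$, possibly with parallel edges. Each commodity $k=1,\dots,K$ has a demand $F_k>0$ and a nonempty set $\mathcal P_k$ consisting of all simple paths from its source to its destination. Let $\mathcal P$ be the disjoint union of these sets, and let $F=\sum_kF_k$. The feasible flows form the polytope
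$$\mathcal F=\Big\{f\in\mathbb R_{\ge0}^{\mathcal P}:\ \sum_{p\in\mathcal P_k}f_p=F_k\ \text{ for all }k\Big\}.$$
The flow on edge $e$ is $\phi_e=\sum_{p\ni e}f_p$.

**Assumption 1.** Every latency $\ell_e$ is a polynomial of degree at most $d\ge1$ with nonnegative coefficients.

The marginal-cost toll is $\eta_e(x)=x\ell_e'(x)$. We write $\ell_p(f)=\sum_{e\in p}\ell_e(\phi_e)$ and $\eta_p(f)=\sum_{e\in p}\eta_e(\phi_e)$. The social cost, its minimum and the potential of Beckmann et al. (1956) are
$$C(f)=\sum_e\phi_e\ell_e(\phi_e),\qquad C^*=\min_{\mathcal F}C,\qquad B(\phi)=\sum_e\int_0^{\phi_e}\ell_e(x)\,\mathrm dx .$$

## 3. Repeated routing game

Let $f[n]$ be the flow on day $n=1,2,\dots$, and fix a window length $D\in\mathbb N$. The tolls on day $n$ are computed from
$$y[n]=\phi\big[D\lfloor (n-1)/D\rfloor\big].$$
We set $\phi[0]=0$, so the first window is untaxed. The path costs and their commodity averages are
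$$c_p[n]=\sum_{e\in p}\big(\ell_e(\phi_e[n])+\eta_e(y_e[n])\big),\qquad \bar c_k[n]=\sum_{p\in\mathcal P_k}\frac{f_p[n]}{F_k}c_p[n].$$

**Assumption 2.** The initial flow $f[1]\in\mathcal F$ is positive on every path. The step size satisfies $0<\epsilon\le1/2$, and the normalizing constant $\rho>0$ satisfies
$$\rho\ge\max_{p\in\mathcal P,\,f\in\mathcal F}\ell_p(f)+\max_{p\in\mathcal P,\,f\in\mathcal F}\eta_p(f).$$

Our $\rho$ is the constant $\rho_1+\rho_2$ of Farokhi and Johansson (2015), with the bounds taken over all feasible flows. They start from the uniform flow, a case we return to in Remark 1. Put $s=\epsilon/\rho$. For $p\in\mathcal P_k$, the two dynamics are as follows.

**Algorithm 1** (multiplicative update rule).
$$f_p[n+1]=F_k\frac{f_p[n]\exp(-sc_p[n])}{\sum_{q\in\mathcal P_k}f_q[n]\exp(-sc_q[n])}.$$

**Algorithm 2** (discretized replicator dynamics).
$$f_p[n+1]=f_p[n]\big(1+s(\bar c_k[n]-c_p[n])\big).$$

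Assumptions 1 and 2 are in force throughout, and every statement applies to both algorithms. Define
$$\overline C=\limsup_{T\to\infty}\frac1T\sum_{n=1}^TC(f[n]),$$
and let $\underline C$ be the corresponding lower limit.

**Definition 1** (Price of staleness). The price of staleness in degree $d$ is the supremum of
$$\limsup_{\epsilon\to0}\ \sup_{D,\,f[1]}\ \overline C/C^*$$
over all games satisfying Assumption 1 with $C^*>0$ and all admissible $\rho$.

### 3.1. A bound for all window lengths

We begin with two properties of a single day's update.

**Lemma 1.** *For every day $n$:*

*(a) for $p\in\mathcal P_k$, we have $-\epsilon^2\le\log\dfrac{f_p[n+1]}{f_p[n]}-s(\bar c_k[n]-c_p[n])\le0$;*

*(b) the function $\phi\mapsto B(\phi)+\sum_e\eta_e(y_e[n])\phi_e$ is no larger at $\phi[n+1]$ than at $\phi[n]$.*

**Proof.** See Appendix A. □

Subdividing edges changes neither the dynamics nor the social cost. In this subsection we may therefore assume that $\ell_e(x)=a_ex^{j_e}$ with $0\le j_e\le d$. Write
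$$\langle u,v\rangle=\sum_ea_eu_ev_e,\qquad \hat c_e[n]=\phi_e[n]^{j_e}+j_ey_e[n]^{j_e},\qquad V[n]=\langle\hat c[n],\phi[n]\rangle .$$
Thus $V[n]$ is the total cost to drivers, including tolls. For $\delta\in(0,1)$, introduce the smoothed costs
$$w[1]=0,\qquad w[n+1]=(1-\delta)w[n]+\delta\hat c[n].$$
They are used only in the analysis.

Choose a sequence of horizons along which the average of $C(f[n])$ tends to $\overline C$. Refine it so that the averages of the finitely many bounded sequences used below also converge, and denote these limits by $\operatorname{Av}$. Constants in the error terms involving $\delta$ may depend on the game and on $D$.

**Lemma 2.** *Let $z$ be the edge flow of a social optimum. Then*

*(a) $\operatorname{Av}V\le\operatorname{Av}\langle w,z\rangle+\epsilon\rho F$;*

*(b) $\operatorname{Av}\langle w,\phi\rangle\le\operatorname{Av}V$ and $\operatorname{Av}\langle w,y\rangle\le\operatorname{Av}V+O(\delta)$;*

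*(c) $\operatorname{Av}B(y)\le\operatorname{Av}\big(B(\phi)+\sum_e\eta_e(y_e)\phi_e\big)$;*

*(d) $\operatorname{Av}\big(w_e^{1/j_e}(w_e-\hat c_e)\big)=O(\delta^{1/d})$ whenever $j_e\ge1$.*

**Proof.** See Appendix B. □

Part (a) is the usual regret bound. Part (b) goes beyond it: the flows that drivers choose are cheap at past prices. Together with (d), this limits how heavily an edge can be used again and again. The next lemma gives the right combination of the four parts.

**Lemma 3.** *Let $0\le j\le d$, let $x,y,z,w\ge0$, and put $c=x^j+jy^j$. Put $\kappa_1=1/2$ and $\kappa_j=(j+1)^{-(j-1)/j}$ for $j\ge2$. If $j=0$, assume $w=c=1$ and omit the last term of each inequality below. For $d\ge2$,*
$$\begin{aligned}x^{j+1}\le{}&\Lambda_dz^{j+1}+(d+1)(cx-wz)+\tfrac12(wx-cx)+(wy-cx)\\&+(d-1)\Big(\frac{y^{j+1}-x^{j+1}}{j+1}-jy^jx\Big)+\kappa_jw^{1/j}(w-c).\end{aligned}\tag{1}$$
*For $d=1$,*
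$$x^{j+1}\le2z^{j+1}+2(cx-wz)+\tfrac12(wx-cx)+\tfrac12(wy-cx)+\tfrac12w(w-c).\tag{2}$$

**Proof.** In (2), the right side minus the left side equals $(x+y)/2$ for $j=0$ and $\frac12(2z-w)^2+xy$ for $j=1$. In (1) with $j=0$, it equals $(\Lambda_d-d-1)z+dy\ge0$.

In (1) with $j\ge1$, the difference equals $Q_1+Q_2+Q_3+\frac12jy^jx$, where
$$\begin{aligned}Q_1&=\Lambda_dz^{j+1}+\kappa_jw^{1+1/j}-(d+1)wz,\\ Q_2&=wy+\tfrac{d-1}{j+1}y^{j+1}-j\kappa_jw^{1/j}y^j,\\ Q_3&=\tfrac12wx+\Big(\tfrac{(d-1)j}{j+1}-\tfrac12\Big)x^{j+1}-\kappa_jw^{1/j}x^j.\end{aligned}$$
For $j=1$, the terms $Q_2$ and $Q_3$ are clearly nonnegative, and so is $Q_1$ because $2\Lambda_d\ge(d+1)^2$.

Let $j\ge2$. Split the second term of $Q_1$ into $j$ equal parts. The arithmetic–geometric mean inequality gives $Q_1\ge0$ provided that
$$\Lambda_d\ge\frac{j^j(d+1)^{j+1}}{(j+1)^2}.$$
The right side increases with $j$ and equals $\Lambda_d$ at $j=d$. The same mean inequality gives, for $u\ge0$,
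$$j\kappa_jw^{1/j}u^j\le wu+\frac{j-1}{j+1}u^{j+1}.$$
Taking $u=y$ proves $Q_2\ge0$. Taking $u=x$ and dividing by $j$ proves $Q_3\ge0$, since
$$\frac1j\le\frac12\qquad\text{and}\qquad\frac{j-1}{j(j+1)}\le\frac16\le\frac{(d-1)j}{j+1}-\frac12.\qquad\square$$

We can now prove the first main result.

**Theorem 1.** *Under Assumptions 1 and 2, for both algorithms and every window length $D$,*
$$\overline C\le\Lambda_dC^*+(d+1)\epsilon\rho F.$$

**Proof.** Apply Lemma 3 on each edge and day, with $j=j_e$ and $(x,y,z,w)=(\phi_e[n],y_e[n],z_e,w_e[n])$. If $j_e=0$, then $w_e[n]\to1$, so the inequality holds up to an error that vanishes as $n\to\infty$. Multiply by $a_e$, sum over the edges and apply $\operatorname{Av}$.

The left side becomes $\overline C$, and the first term on the right becomes $\Lambda_dC^*$. The second term is at most $(d+1)\epsilon\rho F$ by Lemma 2(a). The remaining terms are bounded above by $O(\delta^{1/d})$ by Lemma 2(b)–(d). The trajectory does not depend on $\delta$, so we may let $\delta\to0$. □

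A planner who counts the traffic every day has a better guarantee when $d\ge2$.

**Proposition 1.** *Suppose instead that $y[n]$ is the mean edge flow over the preceding window. Under Assumptions 1 and 2, for both algorithms and every $D$,*
$$\overline C\le(d+1)^dC^*+(d+1)\epsilon\rho F.$$

**Proof.** Lemma 2(a), Lemma 2(d) and the first inequality of Lemma 2(b) hold with unchanged proofs. Let $j=j_e\ge1$. By Jensen's inequality, $y_e^j$ is at most the mean of $\phi_e^j$ over the preceding window. Since $w_e^{1/j}$ varies by $O(\delta^{1/d})$ over two windows, Lemma 2(d) gives
$$\operatorname{Av}\big(w_e^{1/j}(w_e-(j+1)\phi_e^j)\big)\le O(\delta^{1/d}).$$
With the conventions of Lemma 3, we have
$$x^{j+1}\le(d+1)^dz^{j+1}+(d+1)(cx-wz)+(wx-cx)+\tfrac j{j+1}w^{1/j}\big(w-(j+1)x^j\big).$$
Indeed, for $j=0$ the difference of the two sides is $((d+1)^d-d-1)z+dx$. For $j\ge1$ it is
$$\Big[(d+1)^dz^{j+1}+\tfrac j{j+1}w^{1+1/j}-(d+1)wz\Big]+\Big[wx+(d-1)x^{j+1}-jw^{1/j}x^j\Big]+djy^jx .$$
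Both brackets are nonnegative by the arithmetic–geometric mean inequality, the first because $(d+1)^d\ge(d+1)^{j+1}/(j+1)$. Now sum and average as in Theorem 1. □

### 3.2. Persistent cycles

We return to last-day tolls. When $\epsilon D$ is large, drivers nearly follow the path of least cumulative cost. We describe periodic motions of this limiting system, with time measured in windows. Let
$$\mathcal T=\Big\{v\in\mathbb R^{\mathcal P}:\sum_{p\in\mathcal P_k}v_p=0\text{ for all }k\Big\},$$
and let $\mathbf 1_p$ denote the unit vector of path $p$.

**Definition 2** (Switching cycle). A switching cycle of period $N\in\mathbb N$ is an $N$-periodic piecewise-constant map $f^\circ:\mathbb R\to\mathcal F$, together with antiderivatives $Y^\circ_p$, called *scores*, of the costs
$$c^\circ_p(t)=\ell_p(f^\circ(t))+\eta_p(f^\circ(\lfloor t\rfloor)),$$
such that the following hold.

- **(C1)** Each commodity sends its whole demand along one path, its *leader*. There are finitely many switching times per period. None is an integer, and exactly one commodity changes leader at each. Every path leads at some time.
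- **(C2)** Score differences within a commodity are $N$-periodic. The leader has a strictly smaller score than the other paths of its commodity, except that the old and new leaders tie at a switch.
- **(C3)** Just after each switch, the new leader has a strictly smaller cost than the old one.
- **(C4)** There is a symmetric matrix $\Gamma$, positive definite on $\mathcal T$, such that at every switch from $p$ to $q$ the vector $c^\circ$ jumps by a positive multiple of $\Gamma(\mathbf 1_q-\mathbf 1_p)$.

The mean cost of the cycle is $C^\circ=\frac1N\int_0^NC(f^\circ(t))\,\mathrm dt$.

Conditions (C3) and (C4) make the cycle attracting, so the discrete dynamics can follow it forever.

**Lemma 4.** *Suppose a game has a switching cycle, and fix $\rho$ and $\zeta>0$. There are $\epsilon_0,T_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $\epsilon D\ge T_0$, each algorithm satisfies $\underline C\ge C^\circ-\zeta$ on a nonempty open set of initial flows in $\mathcal F$.*

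**Proof.** See Appendix C. □

## 4. Worst-case examples

### 4.1. Identical parallel roads

Let $d\ge2$, and send one unit of demand over $d$ parallel edges of latency $x^d$. The untaxed equilibrium is optimal, with cost $C^*=d^{-d}$.

**Proposition 2.** *This game has a switching cycle with $C^\circ=d^dC^*$.*

**Proof.** Index the edges modulo $d$ and put $\theta=1/d^2$. Let edge $r$ lead during $(r-1+\theta,r+\theta)$. It then carries the toll $d$ during $(r,r+1)$.

Over one period, each edge accumulates the cost $1+d$. The successive leaders accumulate $d(1+d\theta)$, which is the same. Give each edge the leading score when it starts to lead. After it loses the lead, its excess over the leading score rises at rate $d-1$ until its toll is removed. The excess then falls strictly, reaching zero exactly when the edge leads again. This proves (C2).

Just after a switch, the new and old leaders cost $1$ and $d$, which gives (C3). Condition (C1) is clear, (C4) holds with $\Gamma=I$, and $C^\circ=1$. □

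### 4.2. Degree at least two

In the next game, drivers spend almost every day on slow bypasses. They crowd onto one fast road shortly before each measurement and leave it shortly afterwards. The resulting toll deters them from that road for the next $d(d+1)$ windows.

**Proposition 3.** *For $d\ge2$ and $\Lambda<\Lambda_d$, some game has a switching cycle with $C^\circ>\Lambda C^*>0$.*

**Proof.** *The network.* Put $N=d(d+1)$, which is even, and fix $M\ge2$. For $1\le i\le M$, define
$$g_i=\frac1{i+d},\qquad A_i=\frac{g_i}{i^d},\qquad \Delta_i=i^d-(i-1)^d .$$
Set $a_i=A_i-A_{i+1}$ for $i<M$ and $a_M=A_M$, so that $A_i=\sum_{k\ge i}a_k$.

Two hubs, numbered $0$ and $1$, are each joined to the destination by an edge of *level* $M$. There are $N$ chains, indexed modulo $N$. Each consists of consecutive edges of levels $1,\dots,M-1$, and chain $r$ ends at hub $r\bmod2$. These edges form a tree, with $N_k=N$ edges of each level $k<M$ and $N_M=2$ edges of level $M$. An edge of level $k$ has latency $a_kx^d$.

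Commodity $i\in\{1,\dots,M\}$ has unit demand. Its source is joined by a zero-latency edge to the tail of every edge of level $i$. It also has a direct *bypass* to the destination, with constant latency
$$b_i=\sum_{k\ge i}\frac{a_k}{N_k}\Big(dk^d+\sum_{l\le k}\Delta_l\gamma^l\Big).\tag{3}$$
Here $\gamma>0$ will be small, depending on $M$. Commodity $i$ has exactly $N_i+1$ paths.

Let $b_i^0$ be the value of (3) at $\gamma=0$. Bernoulli's inequality gives, for $k<M$,
$$a_kk^d=g_k-g_{k+1}\Big(\frac k{k+1}\Big)^d>g_k-kg_kg_{k+1}=(d+1)(g_k-g_{k+1}).$$
Therefore
$$b_i^0=\sum_{k=i}^{M-1}\frac{a_kk^d}{d+1}+\frac d2g_M\ \ge\ g_i,$$
with strict inequality for $i<M$. Put $\tau_i=d\sum_{k\ge i}a_kk^d$. Since $b_i^0\le\tau_i/2$ and $b_i>b_i^0$, for small $\gamma$ we have
$$g_i<b_i<\tau_i\qquad(1\le i\le M).\tag{4}$$

*The schedule.* Define
$$\beta_i=\frac1{\tau_i}\Big((b_i-g_i)\gamma^i-\sum_{l>i}A_l\Delta_l\gamma^l\Big),\qquad\alpha_i=\gamma^i-\beta_i.\tag{5}$$
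As $\gamma\to0$, the ratio $\beta_i/\gamma^i$ tends to $(b_i^0-g_i)/\tau_i\in[0,1/2)$. This limit is positive for $i<M$, and $\beta_M>0$ by (4). So, for small $\gamma$, both $\alpha_i$ and $\beta_i$ are positive and strictly decreasing in $i$.

For each integer $r$, commodity $i$ uses its path along chain $r$ during the *visit* $(r-\alpha_i,r+\beta_i)$. For $i=M$, this means the path through hub $r\bmod 2$. At other times the commodity uses its bypass. The visits around $r$ are nested, and (C1) holds.

When commodities $1,\dots,l$ are visiting, the visited edge of level $k$ carries flow $\min(k,l)$. In each stretch of $N_k$ windows, an edge of level $k$ therefore carries the toll $da_kk^d$ for one window and accumulates latency $a_k\sum_{l\le k}\Delta_l\gamma^l$. By (3), every path of commodity $i$ has mean cost $b_i$. Score differences are thus periodic.

*Condition (C3).* Just after commodity $i$ starts a visit, its path is untaxed and costs $i^dA_i=g_i$. Just after the visit ends, that path costs at least $\tau_i$. Now use (4).

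*Condition (C4).* Let $\Gamma_{pq}$ be the sum of the coefficients $a_k$ of the tree edges shared by $p$ and $q$. When commodity $i$ switches from $p$ to $q$, the costs jump by $\Delta_i\Gamma(\mathbf 1_q-\mathbf 1_p)$. If $v\in\mathcal T$ and $v^\top\Gamma v=0$, then $v$ induces zero flow on every tree edge. Induction on the level shows that $v$ vanishes on all paths other than bypasses. Since $v\in\mathcal T$, it follows that $v=0$.

*Condition (C2).* Let $u$ be the score of commodity $i$'s path along chain $r$ minus the score of its bypass, normalized by $u(r-\alpha_i)=0$. It has period $N_i$. The cost accumulated on the path during the visit is
$$g_i\gamma^i+\sum_{l>i}A_l\Delta_l\gamma^l+\tau_i\beta_i=b_i\gamma^i,$$
by (5). Hence $u(r+\beta_i)=0$. The function $u$ is convex on $[r-\alpha_i,r]$, and it increases strictly on $[r,r+1]$ by (4). So $u<0$ during the visit and $u>0$ on $(r+\beta_i,r+1]$.

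Let $h_m$ be the $m$-periodic function equal to $\min(t,1)-t/m$ on $[0,m]$. It is positive on $(0,m)$. Uniformly in $t$,
$$u(t)=\sum_{k\ge i}da_kk^d\,h_{N_k}(t-r)+O(\gamma).$$
All summands are nonnegative, and the term $k=i$ shows that $u>0$ on $[r+1,r+N_i-\frac12]$ for small $\gamma$.

On $[r+N_i-\frac12,r+N_i-\alpha_i)$, the path is untaxed and costs at most $(i-1)^dA_i<b_i$. There $u$ decreases strictly to zero. Thus $u$ is negative during visits, zero at their endpoints and positive elsewhere. This proves (C2).

*The ratio.* All commodities use their bypasses for a fraction $1-\gamma$ of the time, so
$$C^\circ\ge(1-\gamma)\sum_ig_i=(1-\gamma)(\log M-O(1)).$$
For $k<M$ we have $a_k=(d+1)k^{-d-2}+O(k^{-d-3})$. Splitting each commodity evenly over its tree paths gives
$$0<C^*\le\sum_{k=1}^M\frac{a_kk^{d+1}}{N_k^d}=\frac{d+1}{N^d}\log M+O(1),$$
where the constants depend only on $d$. Since $N^d/(d+1)=\Lambda_d$, it suffices to take $M$ large and then $\gamma$ small. □

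### 4.3. Affine latencies

For $d=1$, the cost of a loaded untaxed road equals the toll on an identical road that has just been abandoned. Alternation between two roads is therefore borderline. Small feeder edges are enough to sustain it.

**Proposition 4.** *For $d=1$ and $\Lambda<2$, some game has a switching cycle with $C^\circ>\Lambda C^*>0$.*

**Proof.** *The network.* There are four commodities, with demands $(F_1,F_2,F_3,F_4)=(1,3,3,1)$, and two *sides*, numbered $0$ and $1$. Each side has a trunk edge of latency $x$ into the destination. Two feeder edges of latency $\gamma x$ lead into each trunk, one for commodities 1 and 3 and one for commodities 2 and 4. Each source is joined to its feeder on each side by a private edge of latency $\gamma^2x$ plus a constant. Every commodity has exactly two paths.

Let $\nu=(-2,-1,1,2)$ and, with brackets denoting indicators, put
$$H_{ik}=1+\gamma[i\equiv k\bmod 2]+\gamma^2[i=k],\qquad R_i=\sum_kH_{ik}F_k,\qquad b_i=\gamma\sum_kH_{ik}F_k\nu_k .$$
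The constants on commodity $i$'s private edges are $\max(b_i,0)$ on side 1 and $\max(-b_i,0)$ on side 0. For small $\gamma>0$, every $b_i$ is $O(\gamma^2)$, and
$$b_1=-b_4=\gamma^2-2\gamma^3>0.$$

*The schedule.* Put $\lambda_i=1-\gamma\nu_i$ and
$$\beta_i=\frac1{R_i}\Big(\gamma\sum_{k>i}H_{ik}F_k(\nu_k-\nu_i)-\frac{b_i\lambda_i}2\Big),\qquad\alpha_i=\beta_i+\gamma\nu_i.\tag{6}$$
As $\gamma\to0$, we have $\beta/\gamma\to(2,\frac98,\frac18,0)$ and $\alpha/\gamma\to(0,\frac18,\frac98,2)$. Moreover,
$$\beta_4=-\frac{b_4\lambda_4}{2R_4}>0,\qquad\alpha_1=\frac{b_1(1-\lambda_1/2)}{R_1}>0 .$$
For small $\gamma$, it follows that $0<\alpha_1<\dots<\alpha_4<1$ and $1>\beta_1>\dots>\beta_4>0$.

The period is 2. Commodity $i$ uses side 1 during $(\alpha_i,1+\beta_i)$, an interval of length $\lambda_i$, and side 0 otherwise. Condition (C1) holds. All traffic is on side 0 at time 0 and on side 1 at time 1.

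*The remaining conditions.* Let $u_i$ be commodity $i$'s score on side 1 minus its score on side 0, with $u_i(\alpha_i)=0$. Including tolls,
$$u_i'(t)=\begin{cases}b_i-2\sum_{k:\,\alpha_k>t}H_{ik}F_k,&0<t<1,\\[2pt] b_i+2\sum_{k:\,1+\beta_k>t}H_{ik}F_k,&1<t<2.\end{cases}$$
The integral over a period is zero by the definition of $b_i$. By (6),
$$u_i(1+\beta_i)=b_i\lambda_i+2R_i\beta_i-2\gamma\sum_{k>i}H_{ik}F_k(\nu_k-\nu_i)=0.$$

Just after $\alpha_i$ we have $u_i'<0$: for $i<4$ the sum is at least 1, and for $i=4$ we use $b_4<0$. Likewise $u_i'>0$ just after $1+\beta_i$, using $b_1>0$ for $i=1$. This is (C3).

The function $u_i$ is convex on $[0,1]$ and concave on $[1,2]$. Hence it decreases strictly on $[0,\alpha_i]$ and increases strictly on $[1,1+\beta_i]$, which gives $u_i(2)=u_i(0)>0>u_i(1)$. Convexity and concavity now show that $u_i<0$ on $(\alpha_i,1+\beta_i)$ and $u_i>0$ on $[0,2]\setminus[\alpha_i,1+\beta_i]$. This is (C2).

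For (C4), let $\Gamma_{pq}$ be the sum of the slopes of the edges shared by $p$ and $q$. The private edges make $\Gamma$ positive definite, and a switch of commodity $i$ changes the costs by $F_i\Gamma(\mathbf 1_q-\mathbf 1_p)$.

*The ratio.* Except for a fraction $O(\gamma)$ of the time, all eight units use one trunk. Thus $C^\circ\ge64-O(\gamma)$, while an even split gives $0<C^*\le32+O(\gamma)$. □

### 4.4. Tightness

**Theorem 2.** *Let $d\ge1$ and $\Lambda<\Lambda_d$. There is a game on an acyclic network with several sources and one destination, with latencies of the form $ax^d+b$ $(a,b\ge0)$ and $C^*>0$, that has the following property. For every admissible $\rho$, there are $\epsilon_0,T_0>0$ such that, whenever $\epsilon\le\epsilon_0$ and $D\ge T_0/\epsilon$, each algorithm satisfies*
$$\underline C\ge\Lambda C^*$$
*on a nonempty open set of initial flows. Consequently, the price of staleness in degree $d$ is exactly $\Lambda_d$.*

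**Proof.** Apply Lemma 4 to the game of Proposition 3 or 4, with $\zeta=C^\circ-\Lambda C^*$. Theorem 1 gives the matching upper bound. □

**Remark 1.** The factor in Theorem 1 cannot be lowered by insisting on a uniform initial flow. Given $\epsilon$ and $D$, choose a flow in the open set of Theorem 2 that is proportional, within each commodity, to positive integers $m_p$. Every path in our constructions has a private first edge. Precede that edge by $m_p$ parallel zero-latency edges. The uniform start in the enlarged network reproduces the chosen trajectory, and $\rho$, $F$ and $C^*$ are unchanged. The enlarged network does depend on $\epsilon$ and $D$.

## 5. Conclusions

For fixed demands and polynomial latencies with nonnegative coefficients, the long-run loss from piecewise-constant marginal-cost tolls is bounded uniformly in the window length. In the limit of small step size, the exact worst-case ratio is $2$ for affine latencies and $d^d(d+1)^{d-1}$ for degree $d\ge2$. In every degree, this exceeds the worst case without tolls.

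Two questions remain open. We have not shown that the bound $(d+1)^d$ for window-mean tolls is tight. We also do not know the price of staleness for a single commodity, which for $d\ge2$ lies between $d^d$ and $\Lambda_d$.

## Appendix A. Proof of Lemma 1

Write $f=f[n]$ and $g=f[n+1]$, and drop the day index. Assumption 2 gives $sc_p\in[0,\epsilon]$.

(a) For Algorithm 1, Jensen's inequality and Hoeffding's lemma give
$$-s\bar c_k\le\log\sum_{q\in\mathcal P_k}\frac{f_q}{F_k}\exp(-sc_q)\le-s\bar c_k+\frac{\epsilon^2}8 .$$
For Algorithm 2, use $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$.

(b) At a positive feasible flow, the Cauchy–Schwarz inequality bounds the second derivative of $B$ in a direction $v\in\mathbb R^{\mathcal P}$ by
$$\sum_e\ell_e'(\phi_e)\Big(\sum_{p\ni e}v_p\Big)^2\le\sum_e\eta_e(\phi_e)\sum_{p\ni e}\frac{v_p^2}{f_p}\le\rho\sum_p\frac{v_p^2}{f_p}.$$
Hence $\rho\sum_pf_p\log f_p-B$ is convex on the positive feasible flows. Write $\mathrm{KL}(g\|f)=\sum_pg_p\log(g_p/f_p)\ge0$. The change in the function of part (b) is then at most
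$$c^\top(g-f)+\rho\,\mathrm{KL}(g\|f)\le c^\top(g-f)+s^{-1}\mathrm{KL}(g\|f).$$
In Algorithm 1, $g$ minimizes the right side over $\mathcal F$, so its value is at most zero. In Algorithm 2,
$$\mathrm{KL}(g\|f)\le\sum_p\frac{(g_p-f_p)^2}{f_p}=-s\,c^\top(g-f),$$
which gives the same conclusion. □

## Appendix B. Proof of Lemma 2

Let $W$ be obtained from $V$ by the recursion that gives $w$ from $\hat c$. Since $\hat c[n]-w[n]=(w[n+1]-w[n])/\delta$ and $w$ is bounded, we have $\operatorname{Av}w=\operatorname{Av}\hat c$. Likewise $\operatorname{Av}W=\operatorname{Av}V$. Both $w$ and $W$ change by $O(\delta)$ per day. Note also that $V[n]=\sum_kF_k\bar c_k[n]$.

(a) Let $f^*$ be an optimal flow with edge flow $z$. Lemma 1(a) gives
$$\sum_pf_p^*\log\frac{f_p[n+1]}{f_p[n]}\ge s\big(V[n]-\langle\hat c[n],z\rangle\big)-\epsilon^2F .$$
The partial sums of the left side telescope and are bounded above. Average and divide by $s$.

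(b) For $m<n$, Lemma 1(a) gives
$$0\le\mathrm{KL}(f[n]\,\|\,f[m])\le s\sum_{i=m}^{n-1}\big(V[i]-\langle\hat c[i],\phi[n]\rangle\big).\tag{B.1}$$
The weight of day $i$ in $w[n]$ is $\delta(1-\delta)^{n-1-i}$, which increases with $i$. These weights are therefore a nonnegative combination of the indicators of the intervals $\{m,\dots,n-1\}$. Taking the same combination of (B.1) yields
$$\langle w[n],\phi[n]\rangle\le W[n].$$
This proves the first claim. For $n>D$, we have $y[n]=\phi[m]$ with $n-D\le m<n$. Hence
$$\langle w[n],y[n]\rangle\le W[m]+O(\delta)\le W[n]+O(\delta),$$
which proves the second.

(c) The last-day flow of the window containing day $n$ is $y[n+D]$. Tolls are constant in that window, so repeated use of Lemma 1(b) gives
$$B(y[n+D])+\sum_e\eta_e(y_e[n])\,y_e[n+D]\le B(\phi[n])+\sum_e\eta_e(y_e[n])\,\phi_e[n].$$
Drop the nonnegative sum on the left and average.

(d) Let $j=j_e$ and $G(u)=u^{1+1/j}/(1+1/j)$. The derivative $G'(u)=u^{1/j}$ is Hölder continuous with exponent $1/j$, so
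$$G(w_e[n+1])-G(w_e[n])=\delta\,w_e[n]^{1/j}\big(\hat c_e[n]-w_e[n]\big)+O(\delta^{1+1/j}).$$
The left side has average zero. Divide by $\delta$. □

## Appendix C. Proof of Lemma 4

Let $\mathcal X$ be $\mathbb R^{\mathcal P}$ modulo the vectors that are constant on each $\mathcal P_k$. This is the dual space of $\mathcal T$. By (C4), $\Gamma$ induces an isomorphism $\mathcal T\to\mathcal X$, and $(\Gamma v,\xi)=v^\top\xi$ defines an inner product on $\mathcal X$. We use its norm throughout.

The map $Y(f)=-(sD)^{-1}\log f$ is a homeomorphism from the positive feasible flows onto $\mathcal X$. By Lemma 1(a),
$$Y(f[n+1])-Y(f[n])=\frac{c[n]+O(\epsilon\rho)}D\quad\text{in }\mathcal X.\tag{C.1}$$

*Step 1: a contraction.* Let $t_1<\dots<t_J$ be the switching times in $(0,N)$. For the switch at $t_i$, from $p$ to $q$, put $v_i=\mathbf 1_q-\mathbf 1_p$. Let $\sigma_i\Gamma v_i$ be the jump in costs, and let $\mu_i$ be the value of $c^\circ_p-c^\circ_q$ just before the switch. Condition (C3) says that $\mu_i>\sigma_iv_i^\top\Gamma v_i>0$. Define
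$$S_i\xi=\xi-\frac{\sigma_i}{\mu_i}(v_i^\top\xi)\,\Gamma v_i .$$
Then $S_i=I-\theta_i\Pi_i$, where $\theta_i\in(0,1)$ and $\Pi_i$ is the orthogonal projection onto the line through $\Gamma v_i$. So $S_i$ fixes $\xi$ if $v_i^\top\xi=0$, and strictly reduces its norm otherwise.

Every path leads at some time, so the $v_i$ span $\mathcal T$. As in the classical analysis of relaxed cyclic projections, $S=S_J\cdots S_1$ strictly reduces the norm of every nonzero vector. Hence $\|S\|<1$.

*Step 2: one period in the limit.* Choose disjoint closed intervals $I_i$, centred at the $t_i$ and containing no integer. Make them so short that they contribute less than $\zeta/2$ to $C^\circ$. By (C2) and compactness, there is $r>0$ such that any score vector within distance $2r$ of $Y^\circ(t)$, for $t\in[0,N]$, has the following property. Each commodity's unique minimizer is its leader in the cycle, except that in the interior of $I_i$ the minimizers of the switching commodity may be either or both of its two leaders.

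Consider any sequence of runs with $\epsilon\to0$ and $\epsilon D\to\infty$. In each run choose a day $n_0$ divisible by $D$, and suppose that $Y(f[n_0])-Y^\circ(0)\to\xi$ with $\|\xi\|\le r$. We claim that
$$Y(f[n_0+ND])-Y^\circ(0)\to S\xi,\tag{C.2}$$
and that the mean social cost over these $N$ windows has lower limit at least $C^\circ-\zeta/2$.

Interpolate $t\mapsto Y(f[n_0+tD])$ linearly on $[0,N]$. By (C.1), these functions are uniformly Lipschitz. By the Arzelà–Ascoli theorem, it suffices to examine a subsequence with a uniform limit $Z$. Within a commodity,
$$f_p/f_q=\exp\big(-sD(Y_p-Y_q)\big),$$
and $sD\to\infty$. So the flow on a path tends to zero locally uniformly at times when that path does not minimize $Z$.

Put $\xi(t)=Z(t)-Y^\circ(t)$, and let $[0,t^*]\subseteq[0,N]$ be the largest initial interval on which $\|\xi(t)\|\le2r$. On this interval, the flows converge to $f^\circ$ outside the $I_i$. This includes the integer times, so the tolls converge to those of the cycle. The old toll on day $n_0$ contributes only $O(1/D)$ to the scores. By (C.1), $\xi(t)$ is constant between the intervals $I_i$.

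Inside $I_i$, only the split between the two leaders $p$ and $q$ is undetermined. Latencies are nondecreasing, so every split satisfies
$$c_p-c_q\ge\mu_i-\sigma_iv_i^\top\Gamma v_i-o(1).$$
Thus $Z_q-Z_p$ decreases strictly. In the limit, the commodity uses $p$ up to a single instant and $q$ afterwards.

Let $\xi^-$ be the value of $\xi(t)$ on entering $I_i$. Before that instant,
$$Z_q(t)-Z_p(t)=v_i^\top\xi^--\mu_i(t-t_i),$$
so the instant is $t_i+v_i^\top\xi^-/\mu_i$. Between it and $t_i$, the limiting costs differ from those of the cycle by $-\sigma_i\Gamma v_i$ if the switch is late, and by $\sigma_i\Gamma v_i$ if it is early. Elsewhere in $I_i$ they agree. In either case, $\xi(t)$ moves along the segment from $\xi^-$ to $S_i\xi^-$.

It follows that $\|\xi(t)\|\le r$ on $[0,t^*]$, so $t^*=N$ by continuity. Since $Y^\circ(N)=Y^\circ(0)$ in $\mathcal X$, we obtain (C.2). The claim about the cost follows from convergence outside the $I_i$.

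*Step 3: trapping.* Let $\mathcal B$ be the closed ball of radius $r$ about $Y^\circ(0)$. There are $\epsilon_0,T_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $\epsilon D\ge T_0$. Any run that lies in $\mathcal B$ on a day divisible by $D$ lies in $\mathcal B$ again $ND$ days later, and has mean cost at least $C^\circ-\zeta$ in between. Otherwise, compactness of $\mathcal B$ would give a sequence contradicting Step 2, because $\|S\xi\|<r$ whenever $\|\xi\|\le r$. By induction, $Y(f[D])\in\mathcal B$ implies $\underline C\ge C^\circ-\zeta$.

*Step 4: the first window.* The untaxed map $f[1]\mapsto f[D]$ extends continuously to $\mathcal F$ and preserves supports. In particular, it maps every face of $\mathcal F$ into itself. Its restriction to the relative boundary is then homotopic to the identity along line segments, so the map has degree one and is onto. The preimage of $Y^{-1}(\operatorname{int}\mathcal B)$ is the required nonempty open set of positive initial flows. □
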